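# Thresholds at $4k$ and $6k$ Measurements for Greedy $\Sigma\Delta$-Quantized Compressed Sensing with a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou showed that $l^0$ and $l^\tau$ minimization under a $\Sigma\Delta$ constraint approximate a $k$-sparse vector in $\mathbb R^N$ from $m\gtrsim k(\log N)^{1/(1-\alpha)}$ quantized Gaussian measurements, for any order $r$ and step size $\delta$. We determine how far $m$ can be lowered for the greedy scheme with alphabet $\delta\mathbb Z$, when $\delta$ is fixed and $r$ (hence the number of levels in use) may grow. Errors are worst-case over $k$-sparse vectors of norm at most one, and $\tau$ is taken sufficiently small. There are two sharp thresholds. If $m\ge4k$, then for a fixed generic matrix the non-convex decoders have error of order $r^{4k-1-m}$, which is optimal among all decoders. If $m<4k$, then for each matrix the error of every decoder stays bounded away from zero. For Gaussian matrices with $m/k\to\lambda$ and moderate orders, $\log(eN/k)\ll r\ll k$, the threshold is $\lambda=6$. With high probability, the optimal error is $(2\sin(\pi/\lambda)+o(1))^r$ above this value, where the non-convex decoders attain it, and does not vanish below it. For Gaussian matrices with $N\ge m^6$ we also find the optimal error at every order, up to a factor polynomial in $m$.**

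## I. Introduction

Without quantization, $2k$ generic linear measurements determine every $k$-sparse vector. With a quantizer of fixed step size, one can try to approach exact recovery by raising the order of a $\Sigma\Delta$ scheme. We ask how many measurements this takes.

Let $\Sigma_k^N$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries, and let $X:=\{x\in\Sigma_k^N:\|x\|_2\le1\}$. The measurements are $y=\Phi x$, where $\Phi$ is $m\times N$. We assume $N\ge2k$. We also assume $m\ge2k$, since otherwise two points of $X$ at distance $1$ have equal measurements. We call $\Phi$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

Let $D$ be the $m\times m$ difference matrix, $(Du)_i=u_i-u_{i-1}$ with $u_0=0$. The greedy $\Sigma\Delta$ scheme of order $r\ge1$ outputs the unique $q=Q_r(y)\in\delta\mathbb Z^m$ such that

$$y-q=D^ru,\qquad u\in[-\delta/2,\delta/2)^m. \tag{1}$$

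It uses about $2^r+2\|y\|_\infty/\delta$ levels. For this scheme the decoders of Chou [3] are

$$x^\tau\in\operatorname*{Argmin}_{\|D^{-r}(\Phi z-q)\|_2\le\sqrt m\,\delta/2}\|z\|_\tau,\qquad 0\le\tau\le1. \tag{2}$$

Write $E_\tau(r)$ for the supremum of $\|x^\tau-x\|_2$ over $x\in X$ and over all minimizers. We compare it with the error of the best decoder,

$$E_*(r):=\inf_{\Delta}\ \sup_{x\in X}\|\Delta(Q_r(\Phi x))-x\|_2 .$$

Güntürk et al. [9] proved the error bound $C(r)\delta(m/k)^{-\alpha(r-1/2)}$ for $m\gtrsim k(\log N)^{1/(1-\alpha)}$, provided the nonzero entries of $x$ are large enough. Chou removed that proviso by means of (2). The results of [9] were extended to other ensembles in [5], [11]. Saab, Wang and Yılmaz [12] showed that the convex case $\tau=1$ gives error $C(r)\delta(m/\ell)^{-r+1/2}$ when $m\ge\ell\gtrsim k\log(N/k)$. Their constant comes from the estimate $\sigma_j(D^{-r})\ge(m/3\pi rj)^r$, which yields no gain once $r\ge m/j$. These results therefore do not say whether the error vanishes when $r$ grows at a fixed oversampling ratio.

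We answer this question with upper bounds for (2) and matching lower bounds for all decoders. The upper bounds hold for $\tau=0$, and for $\tau>0$ below an explicit value depending on $\Phi$, $k$ and $r$.

Theorem IV.1 shows that for a fixed generic matrix the error tends to zero as $r\to\infty$ exactly when $m\ge4k$, whatever $N$ and $\delta$ are. It is then of order $r^{4k-1-m}$. Non-convexity is essential here, since $\tau=1$ needs $m\gtrsim k\log(N/k)$ however large $r$ is.

Theorem IV.4 treats Gaussian matrices with $m/k\ge3$ bounded and $\log(eN/k)\ll r\ll k$. It identifies the base of the exponential dependence on $r$ as $2\sin(\pi k/m)$, which crosses $1$ at $m=6k$. Corollary IV.5 describes the range between the two thresholds. If $\log(N/k)=o(k)$, the order needed for a small fixed accuracy is $O(\log(eN/k))$ when $m/k\to\lambda>6$, but is proportional to $k$ when $4<\lambda<6$.

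Section II reduces the problem to singular values, and Section III estimates those of $D^{-r}$. The thresholds are proved in Section IV. Section V finds the dependence on $N$ when $N\ge m^6$, and Section VI discusses the bit budget and what remains open.

## II. Greedy $\Sigma\Delta$-Quantization and Optimal Decoding

Put $A:=D^{-r}\Phi$. Both $D$ and $D^{-1}$ are integer matrices, so (1) says that $D^{-r}q$ is the entrywise rounding of $Ax$ to $\delta\mathbb Z$. Hence $x,x'\in X$ have the same quantization exactly when $Ax$ and $Ax'$ round to the same lattice point. In that case $E_*(r)\ge\|x-x'\|_2/2$.

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $D^{-r}$. Let $b$ be the largest Euclidean norm of a column of $A$, and set

$$a:=\min\{\|Az\|_2: z\in\Sigma_{2k}^N,\ \|z\|_2=1\}.$$

If $\Phi_S$ is any submatrix formed by $2k$ columns, then

$$a\le\sigma_{2k}\|\Phi_S\|_2. \tag{3}$$

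We call $\tau$ *admissible* if $\tau=0$, or if $a>0$ and

$$1/\tau\ge2+k\log_2(2kb/a).$$

Since $\|D\|_2\|D^{-1}\|_2\le2m$, the right side grows at most linearly in $r$, as does the corresponding condition in [3].

The case $\tau=0$ of the next result is the argument of [3, Proposition II.2]. For $\tau>0$, the analysis in [3] uses submatrices with $3k$ columns, which would lose both thresholds. We use a variant in the spirit of [6] that needs only $2k$.

**Proposition II.1.** *If $a>0$ and $\tau$ is admissible, then $E_\tau(r)\le3\sqrt m\,\delta/a$.*

*Proof:* Let $w=x^\tau-x$. Both $x$ and $x^\tau$ are feasible, so $\|Aw\|_2\le\sqrt m\,\delta$. If $\tau=0$, then $w$ is $2k$-sparse and we are done.

Let $\tau>0$, and let $T$ be a set of size $k$ containing the support of $x$. Minimality gives $\|w_{T^c}\|_\tau^\tau\le\|w_T\|_\tau^\tau$. Writing $w_1^*\ge w_2^*\ge\cdots$ for the moduli of the entries, we obtain $l\,(w^*_{k+l})^\tau\le k\,(w_1^*)^\tau$. Let $h$ retain the $2k$ largest entries of $w$. Using $(1+1/k)^k\ge2$ and $\sum_{l>k}l^{-2}\le1/k$,

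$$\|w-h\|_1\le w_1^*\sum_{l>k}(k/l)^{1/\tau}\le k\,2^{-(1/\tau-2)/k}\|h\|_2\le\frac a{2b}\|h\|_2 .$$

Thus $\|Aw\|_2\ge a\|h\|_2-b\|w-h\|_1\ge a\|h\|_2/2$. Since $a\le b$, we also have $\|w\|_2\le\frac32\|h\|_2$. ∎

We now give two ways of finding distant signals with the same quantization. The first shows that, for any matrix, (2) is within a factor $72m$ of the best decoder whenever $E_*(r)<1/4$.

**Proposition II.2.** *For every $\Phi$ and $r$,*

$$E_*(r)\ge\frac14\min\Big\{1,\frac{\delta}{6\sqrt m\,a}\Big\}.$$

*Proof:* Take a unit vector $z$ attaining $a$, and write $z=x-x'$ with $x,x'\in X$ of disjoint supports. Let $t_0$ be the minimum in the statement, so that $t_0\|Az\|_1\le\delta/6$. It suffices to find $t\in[t_0/2,t_0]$ such that $tAx$ and $tAx'$ round to the same point.

Suppose that their $i$-th entries round differently for some such $t$. Then a point $\theta\in\delta(\mathbb Z+\frac12)$ lies between these entries. They differ by at most $\delta/6$, while $|\theta|\ge\delta/2$. So $(Ax)_i$ and $(Ax')_i$ both have the sign of $\theta$, and their moduli $\alpha_-\le\alpha_+$ satisfy $\alpha_+\le\frac32\alpha_-$ and $t_0\alpha_+\ge\delta/2$.

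At most $t_0\alpha_+/\delta+\frac12\le2t_0\alpha_+/\delta$ values of $\theta$ can occur. Each rules out only the interval $[\,|\theta|/\alpha_+,|\theta|/\alpha_-]$, whose $dt/t$-measure is $\log(\alpha_+/\alpha_-)\le|(Az)_i|/\alpha_-$. Coordinate $i$ therefore rules out measure at most $3t_0|(Az)_i|/\delta$. The sum over $i$ is at most $1/2$, whereas $[t_0/2,t_0]$ has measure $\log2>1/2$. ∎

The second uses the pigeonhole principle as in Dirichlet's approximation theorem. When $d$ is proportional to $m$, it loses only a constant.

**Proposition II.3.** *Suppose $\|\Phi_S\|_2\le M\sqrt m$ for one set $S$ of size $2k$. Then for every integer $1\le d\le2k$,*

$$E_*(r)\ge\frac14\,76^{-m/d}\min\Big\{1,\frac{\delta}{M\sigma_{2k-d+1}}\Big\}.$$

*Proof:* Choose a $d$-dimensional space $W$ of vectors supported on $S$ such that $\Phi W$ is orthogonal to the first $2k-d$ right singular vectors of $D^{-r}$. Let $\rho$ be half the minimum in the statement. If $z\in W$ and $\|z\|_2\le\rho$, then $\|Az\|_2\le\sqrt m\,\delta/2$, and so $\|Az\|_1\le m\delta/2$.

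Fix $T\subset S$ of size $k$, and label each such $z$ by the pair

$$\lfloor4Az/\delta\rfloor\in\mathbb Z^m,\qquad\lfloor4Az_T/\delta\rfloor\bmod4 .$$

The first vector has $l^1$ norm at most $3m$, so it takes at most $2^m\binom{4m}m<19^m$ values. There are thus fewer than $76^m$ labels. By comparison of volumes, a maximal $76^{-m/d}\rho$-separated subset of the ball of radius $\rho$ in $W$ has at least $76^m$ points. Two of them share a label. Their difference $w$ satisfies $76^{-m/d}\rho\le\|w\|_2\le1$.

Equality of labels gives $\|Aw\|_\infty<\delta/4$ and $\|Aw_T-p\|_\infty<\delta/4$ for some $p\in\delta\mathbb Z^m$. The vectors $x=w_T$ and $x'=w_T-w$ belong to $X$, and both $Ax$ and $Ax'$ round to $p$. ∎

## III. Singular Values of $D^{-r}$

The results of Section II suggest that the error is small when $\sigma_{2k}$ is large. We show that about one third of the $\sigma_j$ are large when $1\ll r\ll m$, and about one half when $r\gg m$.

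Let $\omega(t):=2\sin(\pi t/2)$ on $[0,1]$, extended by $0$ to the left and by $2$ to the right. This is the gain of a first difference at frequency $\pi t$, and $\omega(1/3)=1$. The first lemma is the standard low-rank comparison for Toeplitz matrices, also used in [9]. We keep the shift in the index explicit.

**Lemma III.1.** *For all $r$ and $j$,*

$$\omega\Big(\frac{j-r-1}m\Big)^r\le\frac1{\sigma_j}\le\omega\Big(\frac{j+r}m\Big)^r .$$

*Proof:* The number $1/\sigma_j$ is the $j$-th smallest singular value of $D^r$, and it lies in $[0,2^r]$. The cyclic difference matrix $\tilde D$ is normal, so the $i$-th smallest singular value of $\tilde D^r$ is $\omega(2\lfloor i/2\rfloor/m)^r$. The matrices $D^r$ and $\tilde D^r$ agree outside their first $r$ rows. By Weyl's inequalities, $1/\sigma_j$ lies between the values for $i=j-r$ and $i=j+r$. If one of these indices is outside $[1,m]$, the corresponding bound is trivial. ∎

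This comparison gives no useful information when $r\ge m$. For high orders we use the classical Padé approximants of $(1-\zeta)^{-r}$.

**Lemma III.2.** *If $r\ge2m$, then for all $j$,*

$$9^{-m}(r/m)^{m+1-2j}\le\sigma_j\le9^m(r/m)^{m+1-2j}.$$

*Proof:* Identify $\mathbb R^m$ with the polynomials in $\zeta$ of degree less than $m$. Norms of polynomials refer to their coefficients, and $[\,\cdot\,]$ denotes reduction modulo $\zeta^m$. Then $D^{\pm r}h=[(1-\zeta)^{\pm r}h]$.

Put $p=m-j$, $n=j-1$ and $\rho=r/m$. With $(x)_i$ the rising factorial, define

$$f=\sum_{i=0}^p\frac{(-p)_i(r-n)_i}{(1-m)_i\,i!}\zeta^i,\qquad g=\sum_{i=0}^n\frac{(-n)_i(-r-p)_i}{(1-m)_i\,i!}\zeta^i .$$

Euler's identity states that

$${}_2F_1(\alpha,\beta;\gamma;\zeta)=(1-\zeta)^{\gamma-\alpha-\beta}\,{}_2F_1(\gamma-\alpha,\gamma-\beta;\gamma;\zeta).$$

The coefficients of order less than $m$ on each side are continuous at $\gamma=1-m$. Taking $\alpha=-p$, $\beta=r-n$ and $\gamma\to1-m$ gives

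$$f\equiv(1-\zeta)^{-r}g\pmod{\zeta^m}. \tag{4}$$

Every factor in $(r-n)_i$ and $(-r-p)_i$ has modulus in $[r/2,3r/2]$. The ratios $(-p)_i/(1-m)_i$ and $(-n)_i/(1-m)_i$ lie in $[0,1]$. Since $\rho\ge1$, it follows that

$$\|f\|_1\le e^{3m/2}\rho^p,\qquad\|g\|_1\le e^{3m/2}\rho^n .$$

The leading coefficients of $f$ and $g$ have moduli at least $(\rho/2)^p$ and $(\rho/2)^n$, respectively.

The Mahler measure $\mathcal M(h)=\exp\int_0^1\log|h(e^{2\pi it})|\,dt$ is multiplicative and is at least the modulus of the leading coefficient of $h$. It also satisfies $\mathcal M(h)\le\|h\|_2\le2^{\deg h}\mathcal M(h)$. So for any $v$ of degree at most $n$,

$$\|fv\|_2\ge\mathcal M(f)\mathcal M(v)\ge2^{-m}\rho^p\|v\|_2,\qquad\|[gv]\|_2\le e^{3m/2}\rho^n\|v\|_2 .$$

Since $\deg(fv)<m$, (4) gives $D^{-r}[gv]=fv$. Since $g(0)=1$, the vectors $[gv]$ form a space of dimension $n+1=j$. As $2e^{3/2}<9$, we conclude that $\sigma_j\ge9^{-m}\rho^{p-n}$, and $p-n=m+1-2j$.

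Now exchange $f$ and $g$ and take $\deg v\le p$, so that $D^r[fv]=gv$. The same argument shows that the $(p+1)$-st largest singular value of $D^r$ is at least $9^{-m}\rho^{n-p}$. That singular value is $1/\sigma_j$. ∎

## IV. The Two Thresholds

We first fix the matrix and let the order grow.

**Theorem IV.1.** *Let $\Phi$ be an $m\times N$ matrix.*

*i. If $m<4k$, then for every $r$,*

$$E_*(r)\ge\frac14\min\Big\{1,\frac{\delta}{6\sqrt m\,9^m\|\Phi\|_2}\Big\}.$$

*ii. Suppose $m\ge4k$ and every $2k\times2k$ submatrix of the first $2k$ rows of $\Phi$ is invertible, as holds almost surely for Gaussian $\Phi$. There are $c,C>0$, depending only on $\Phi$ and $k$, such that for all $r$ and all admissible $\tau$,*

$$c\min\{1,\delta\,r^{4k-1-m}\}\le E_*(r)\le E_\tau(r)\le C\delta\,r^{4k-1-m}.$$

*Proof:* The $(i,l)$ entry of $D^{-r}$ is $\binom{r+i-l-1}{i-l}$ for $i\ge l$, and zero otherwise.

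(i) If $r\ge2m$, Lemma III.2 gives $\sigma_{2k}\le9^m$. If $r<2m$, all row and column sums of $D^{-r}$ are at most $\binom{m+r-1}{m-1}\le8^m$, so the same bound holds. Apply (3) and Proposition II.2.

(ii) Put $s=2k$. By Propositions II.1 and II.2, it suffices to show that $a\asymp r^{m+1-2s}$. The hypothesis gives $a>0$ for each $r$, so we may assume that $r$ is large. The upper bound follows from (3) and Lemma III.2.

For the lower bound, consider the $s\times s$ minor of $D^{-r}$ with rows $I$ and columns $J$. It is a polynomial in $r$ of degree at most $\sum_{i\in I}i-\sum_{l\in J}l$. This number is less than $s(m-s)$ unless $I=I_0$ consists of the last $s$ indices and $J=J_0$ of the first $s$.

The matrix of all these minors has norm $\sigma_1\cdots\sigma_s$, which is $\asymp r^{s(m-s)}$ by Lemma III.2. So the $(I_0,J_0)$ minor has degree exactly $s(m-s)$. By the Cauchy–Binet formula and the hypothesis on $\Phi$, the same is true of $\det A_{I_0,S}$ for every $S$ of size $s$.

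The product of the $s$ singular values of $A_S$ is at least $|\det A_{I_0,S}|$. The product of the largest $s-1$ is at most

$$\|\Phi\|_2^{s-1}\sigma_1\cdots\sigma_{s-1}\lesssim r^{(s-1)(m-s+1)}.$$

Dividing gives $\sigma_{\min}(A_S)\gtrsim r^{m+1-2s}$ for each of the finitely many sets $S$. ∎

**Remark IV.2.** Part (ii) fails for $\tau=1$ when $k\ge2$ and $N/k$ is large. Put $n=\lfloor k/2\rfloor$. By [7] (see [8, Theorem 10.11]), if every $2n$-sparse $x$ minimizes $\|z\|_1$ subject to $\Phi z=\Phi x$, then $m\ge n\log(N/4n)/\log9$. For smaller $m$ there are therefore $x\in X$ and $z$ with $\Phi z=\Phi x$ and $\|z\|_1<\|x\|_1$. This $z$ is feasible in (2) at every order, so

$$E_1(r)\ge(\|x\|_1-\|z\|_1)/\sqrt N\quad\text{for all }r.$$

For exact measurements, it is known that small $\tau$ avoids the factor $\log(N/k)$; see [1], [6].

We now let the dimensions grow. We use two facts about an $n\times s$ Gaussian matrix $G$ with $n\ge s\ge2$. With $d=n-s+1$ and $t>0$,

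$$\mathbb P\big(\sigma_{\min}(G)\le t\big)\le\big(e\sqrt n\,t/d\big)^d,\qquad\mathbb P\big(\|G\|_2>3\sqrt n\big)\le e^{-n/2}. \tag{5}$$

The first is due to Chen and Dongarra [2], in the form of [10, Proposition A.3]. The second follows from [8, Theorem 9.26]. As in [11], [12], we apply such bounds after projecting onto the leading singular vectors of $D^{-r}$.

**Lemma IV.3.** *Let $\Phi$ be Gaussian, and fix $r$ and an integer $1\le d\le m-2k+1$. With probability at least $1-e^{-d}$, every admissible $\tau$ satisfies*

$$E_\tau(r)\le\frac{23m}d\Big(\frac{eN}{2k}\Big)^{2k/d}\frac{\delta}{\sigma_{2k+d-1}} .$$

*Proof:* Put $n=2k+d-1$, and let $V$ hold the first $n$ right singular vectors of $D^{-r}$. Then $G=V^T\Phi$ is Gaussian and $\|Az\|_2\ge\sigma_n\|Gz\|_2$. Set

$$t=\frac{d}{e^2\sqrt m}\Big(\frac{eN}{2k}\Big)^{-2k/d}.$$

By (5) and a union bound over at most $(eN/2k)^{2k}$ supports, $a\ge\sigma_nt$ with probability at least $1-e^{-d}$. Apply Proposition II.1. ∎

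**Theorem IV.4.** *Let $\Phi$ be Gaussian and put $L=\log(eN/k)$. Suppose that $m\ge3k$ and $16L\le r\le k/4$. With probability at least $1-2e^{-\sqrt k}$, every admissible $\tau$ satisfies*

$$e^{-\Gamma}\min\Big\{1,\ \delta\Big(2\sin\frac{\pi k}m\Big)^r\Big\}\le E_*(r)\le E_\tau(r)\le e^{\Gamma}\,\delta\Big(2\sin\frac{\pi k}m\Big)^r,$$

*where $\Gamma=C\big(\frac mk\sqrt{rL}+\frac{r^2}k\big)$ and $C$ is an absolute constant. In particular, $\Gamma=o(r)$ if $m/k$ is bounded and $L\ll r\ll k$.*

*Proof:* Take $d=\lceil k\sqrt{L/r}\,\rceil$, so that $\sqrt k\le d\le2k\sqrt{L/r}\le k/2$. Apply Lemma IV.3, and apply Proposition II.3 with $M=3$. By (5), the failure probability is at most $e^{-d}+e^{-m/2}$.

By Lemma III.1, both $1/\sigma_{2k-d+1}$ and $1/\sigma_{2k+d-1}$ lie between

$$\omega\Big(\frac{2k-d-r}m\Big)^r\quad\text{and}\quad\omega\Big(\frac{2k+d+r}m\Big)^r .$$

The arguments of $\omega$ lie in $[k/m,1]$, where $0\le(\log\omega)'(t)\le1/t\le m/k$. The logarithms of the two bounds therefore differ from $r\log\omega(2k/m)$ by at most

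$$r(d+r)/k\le2\sqrt{rL}+r^2/k .$$

Finally, $m/d\le\frac mk\sqrt{rL}$ and $(eN/2k)^{2k/d}\le e^{2\sqrt{rL}}$. So all remaining factors are absorbed in $e^{\pm\Gamma}$. ∎

The same tools compare the three ranges of $m$ above $4k$, near $6k$ and beyond.

**Corollary IV.5.** *Let $\Phi$ be Gaussian, let $0<\eta\le1$, and let $\tau$ be admissible. There are $c,C>0$ depending only on $\eta$ such that each of the following holds with probability at least $1-e^{-ck}$. In (i) and (iii) the order is fixed in advance.*

*i. If $m\ge(6+\eta)k$ and $r\le\eta k/12$, then $E_\tau(r)\le\delta\,(eN/k)^Ce^{-cr}$.*

*ii. If $m\le(6-\eta)k$, then $E_*(r)\ge c\min\{1,\delta\}$ for all $r\le\eta k/6$.*

*iii. If $(4+\eta)k\le m\le6k$ and $r\ge2m$, then $E_\tau(r)\le\delta\,(eN/k)^C(Ck/r)^{\eta k/2}$.*

*Proof:* (i) Use Lemma IV.3 with $d=\lceil\eta k/12\rceil$. Lemma III.1 gives $1/\sigma_{2k+d-1}\le\omega(t)^r$, where

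$$t=\frac{(2+\eta/6)k}m\le\frac{2+\eta/6}{6+\eta}<\frac13 .$$

One factor $\omega(t)\le7k/m$ absorbs $m/d$, and the others give $e^{-c(r-1)}$.

(ii) We may assume $\eta k\ge6$. Use Proposition II.3 with $M=3$ and $d=\lfloor\eta k/6\rfloor$, so that $m/d\le72/\eta$. Since $2k-d-r\ge m/3$, Lemma III.1 gives $\sigma_{2k-d+1}\le1$.

(iii) Use Lemma IV.3 with $d=\lceil\eta k/4\rceil$. For $j=2k+d-1$ we have $m+1-2j\ge\eta k/2$. Lemma III.2 then gives $1/\sigma_j\le9^{6k}(6k/r)^{\eta k/2}$. ∎

For example, take $m=5k$, with $N/k$ and $\delta$ fixed and $k$ large. No order up to $k/6$ brings the error below a fixed positive constant, whichever decoder is used. Yet an order equal to a sufficiently large multiple of $k$ makes the error of (2) exponentially small in $k$.

## V. Dependence on the Ambient Dimension

Theorem IV.4 determines the exponent when $r\gg\log(eN/k)$. For large $N$ we can remove all restrictions on $r$, at the cost of a power of $m$. Assume $N>2k$, and let $t_*\in(0,\sigma_{2k})$ be the unique solution of

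$$\sum_{j=2k}^m\log_+\frac{\sigma_j}{t_*}=\log\binom N{2k}. \tag{6}$$

The closest result we know is Shmalo's [14], on the least singular value among the square submatrices of an i.i.d. Gaussian matrix. Here the submatrices are rectangular, and their rows are weighted by the $\sigma_j$.

**Theorem V.1.** *Let $\Phi$ be Gaussian with $N\ge m^6$, and fix any order $r$. There is an absolute constant $C$ such that, with probability at least $1-C/m$, we have $m^{-C}t_*\le a\le m^Ct_*$ and, for every admissible $\tau$,*

$$m^{-C}\min\{1,\delta/t_*\}\le E_*(r)\le E_\tau(r)\le m^C\delta/t_* .$$

*Proof:* By Propositions II.1 and II.2, it suffices to bound $a$. Put $s=2k$. By rotation invariance, we may assume that $A$ has rows $\sigma_jg_j$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^N$.

*Lower bound on $a$.* If $\sigma_{\min}(A_S)\le t$, then some column of $A_S$ is within $\sqrt s\,t$ of the span of the other $s-1$. Condition on those other columns. The component of the column orthogonal to them is Gaussian, and by interlacing its principal standard deviations are at least $\sigma_s,\dots,\sigma_m$. Hence

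$$\mathbb P(a\le t)\le s\binom Ns\prod_{j=s}^m\min\{1,\sqrt s\,t/\sigma_j\}.$$

Take $t=t_*/m^3$. By (6) and $t_*<\sigma_s$, the right side is at most $s^{3/2}/m^3\le1/m$.

*Upper bound on $a$.* Put $K=m^{200}$, $J=\{j\ge s:\sigma_j>Kt_*\}$ and $n=|J|$. By (6),

$$K^n\le\prod_{j\in J}\frac{\sigma_j}{t_*}\le\binom Ns\le N^s. \tag{7}$$

For $|S|=s$, let $z_S$ be a unit vector supported on $S$ and orthogonal to $g_1,\dots,g_{s-1}$. Up to sign it is almost surely unique, and it is uniformly distributed on the sphere of $\mathbb R^S$. We claim that, with probability at least $1-9/m$, some $S$ satisfies

$$|\langle g_j,z_S\rangle|\le Kt_*/\sigma_j\quad\text{for all }j\in J. \tag{8}$$

This is trivial if $n=0$, so let $n\ge1$.

Call $S$ *regular* if $\|z_S\|_4^4\le12/s$ and $|z_S(i)|\ge s^{-4}$ for all $i\in S$. We have $\mathbb E\|z_S\|_4^4=3/(s+2)$ and $\mathbb P(|z_S(i)|\le h)\le\sqrt s\,h$. So $S$ is regular with probability $p_0\ge1/2$. Given the first $s-1$ rows, (8) has a constant probability $p_1\ge\prod_{j\in J}Kt_*/(2\sigma_j)$. Let $Z$ count the regular sets satisfying (8). By (7),

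$$\mathbb EZ=\binom Nsp_0p_1\ge\frac12\Big(\frac K2\Big)^n\ge\frac K4 .$$

Disjoint sets contribute independently to $Z$. Suppose that $S\ne S'$ are regular and share $l\ge1$ elements, and put $\gamma=\langle z_S,z_{S'}\rangle$. Hölder's inequality gives $\gamma^2\le12l/s$. An entry of $z_S$ outside $S'$ gives $1-\gamma^2\ge s^{-8}$. Thus $(1-\gamma^2)^{-1/2}$ is at most $e^{12l/s}$ when $l\le s/24$, and at most $s^4$ otherwise. In both cases it is at most $K^{l/(2s)}$, so by (7),

$$(1-\gamma^2)^{-n/2}\le N^{l/2}.$$

For standard jointly Gaussian $\xi,\xi'$ with correlation $\gamma$, conditioning on $\xi$ gives

$$\mathbb P(|\xi|\le h,\ |\xi'|\le h)\le(1-\gamma^2)^{-1/2}\,\mathbb P(|\xi|\le h)^2 .$$

Two distinct sets sharing $l$ elements are therefore both counted with probability at most $p_1^2N^{l/2}\le4(p_0p_1)^2N^{l/2}$. The proportion of pairs sharing $l$ elements is at most $(s^2/N)^l$. Since $s^2/\sqrt N\le1/m$,

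$$\mathbb P(Z=0)\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac4K+4\sum_{l\ge1}\Big(\frac{s^2}{\sqrt N}\Big)^l\le\frac9m .$$

This proves the claim.

Select such an $S$ using only the rows with $j<s$ or $j\in J$. The remaining rows are independent of $z_S$ and have $\sigma_j\le Kt_*$. By Markov's inequality, they satisfy $\sum\langle g_j,z_S\rangle^2\le m^2$ with probability at least $1-1/m$. Then $a\le\|Az_S\|_2\le2mKt_*$. ∎

Above $6k$ measurements, this yields a sharp threshold for the order.

**Corollary V.2.** *Let $\Phi$ be Gaussian, $\delta$ fixed and $\tau$ admissible. Suppose $m/k\to\lambda\in(6,\infty)$, $\log m\ll r\ll m$ and $(\log N)/r\to\beta\in(0,\infty)$. Put*

$$\beta_\lambda:=\frac\lambda2\int_{2/\lambda}^{1/3}\log\frac1{\omega(t)}\,dt .$$

*The following hold with probability tending to one. If $\beta>\beta_\lambda$, then $E_*(r)\ge1/4$. If $\beta<\beta_\lambda$, then $E_*(r)$ and $E_\tau(r)$ are both $e^{-(\kappa+o(1))r}$, where $\kappa>0$ solves*

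$$\int_{2/\lambda}^1\Big(\log\frac1{\omega(t)}-\kappa\Big)_+dt=\frac{2\beta}\lambda. \tag{9}$$

*Proof:* Eventually $N\ge m^6$. By Lemma III.1, $r^{-1}\log\sigma_j=-\log\omega(j/m)+o(1)$ uniformly in $j\ge2k$. Also $\log\binom N{2k}=(2\beta/\lambda+o(1))mr$.

The left side of (9) is continuous in $\kappa$ and strictly decreasing where it is positive, so (9) has a unique real solution. Dividing (6) by $mr$ shows that $r^{-1}\log t_*$ tends to this solution, which has the sign of $\beta_\lambda-\beta$. Powers of $m$ are $e^{o(r)}$. The conclusions now follow from Theorem V.1 and, when $\kappa<0$, Proposition II.2. ∎

## VI. Bit Budget and Open Questions

Suppose that $\Phi$ is Gaussian, $\delta$ is fixed, $m/k\to\lambda>6$ and $\log N\ll r\ll k$. With high probability $\|\Phi x\|_\infty\lesssim\sqrt{k\log(mN)}$ on $X$, so writing out $q$ takes $R=(1+o(1))mr$ bits. Theorem IV.4 then gives the error

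$$\exp\big(-(c_\lambda+o(1))R/k\big),\qquad c_\lambda=\frac1\lambda\log\frac1{2\sin(\pi/\lambda)},$$

and no decoder of this quantizer improves $c_\lambda$. For instance, $c_{17}\approx0.059$. Exponential accuracy in $R$ can also be obtained by refining the step, by re-encoding the output [13], or by other forms of noise shaping [4]. Here it comes from the order alone.

Our lower bounds concern the greedy scheme (1), and we make no claim about schemes with a fixed number of levels. Within this setting two questions remain open. First, we do not know the threshold for $m/k$ when $r/m$ tends to a positive constant. Finding it would require the proportion of singular values of $D^{-r}$ above $1$ in that regime. Second, the lower bound in Theorem IV.1(i) is uniform in $r$ but exponentially small in $m$. Its factor $9^m$ could be deleted if $\sigma_j\le1$ held for all $r$ and all $j>m/2$, which we have not proved.
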